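# Locating service centers with precedence constraints in $O((n+m)(\log n)^{1/3})$ deterministic time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minmax location problem on the real line with $n$ weighted customers and $m$ precedence constraints on their centers, also known as weighted $L_\infty$ isotonic regression. Kaufman and Tamir solved it in $O(n\log^2 n+m\log n)$ time. The best published deterministic bound for general precedence graphs is $O((n+m)\log n)$, and linear expected time is attainable with randomization. We give a deterministic algorithm that takes $O((n+m)(\log n)^{1/3})$ time in the unit-cost real arithmetic model, for any directed graph and any positive weights. On graphs that are sufficiently dense or sufficiently shallow the bound improves to $O((n+m)\log\log n)$.

## Introduction

Let $v_1,\dots,v_n$ be the positions of $n$ customers on the real line, and let $w_1,\dots,w_n$ be positive weights. Customer $i$ is served by its own center $x_i$. The centers must respect a directed graph $G=(V,E)$ with $V=\{1,\dots,n\}$ and $m$ arcs, which may contain cycles. The problem is

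$$
\begin{aligned}
&\text{Minimize}\quad \max_{1\le i\le n} w_i|x_i-v_i|,\\
&\text{subject to}\quad x_i\le x_j \quad\text{for } (i,j)\in E.
\end{aligned}\tag{1}
$$

Write $i\preceq j$ if $i=j$ or $G$ has a directed path from $i$ to $j$. Kaufman and Tamir [8] proved that the optimal value is

$$
z^*=\max_{i\preceq j}\frac{v_i-v_j}{1/w_i+1/w_j},\tag{2}
$$

and that an optimal solution is

$$
x_j=\max_{i\preceq j}\,(v_i-z^*/w_i).\tag{3}
$$

After contracting the strong components of $G$, one can evaluate (3) in linear time. The difficulty is therefore to find $z^*$.

The parametric search in [8] finds $z^*$ in $O(n\log^2n+m\log n)$ time. Stout [14] reduced this to $O((n+m)\log n)$, and obtained linear time for chains, trees and grids of fixed dimension [15]. Kyng, Rao and Sachdeva [9] gave a randomized algorithm with $O(n+m)$ expected time for all acyclic graphs. We know of no published deterministic bound better than Stout's for general graphs.

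Let $h\le n$ be the largest number of strong components met by a directed path in $G$. We solve (1) deterministically in time

$$
O\Big((n+m)\log\log n+(n+m)^{2/3}(n\log 2h)^{1/3}\Big).\tag{4}
$$

This is always $O((n+m)(\log n)^{1/3})$. We count arithmetic operations and comparisons on real numbers, and the usual operations on $O(\log n)$-bit integers, at unit cost. Nothing is assumed about the magnitude or precision of the data. Logarithms are to base 2.

The method is to break the problem into ever smaller independent subproblems. Given $r$ subproblems of balanced size, we can answer $r$ adaptive questions about $z^*$ at the cost of a constant number of feasibility tests on the whole graph. We use these questions to raise $r$ to $r^{5/4}$. The main new tool for this is a sweep that partitions an acyclic graph according to the largest key among the ancestors of each node. It uses few rounds of comparisons even when the graph has very long paths.

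Several ingredients come from earlier work. The framework is Megiddo's parametric search [11], and Lemma 1 uses his pairing of lines [12]. Lemma 2 adapts Lawler's sequencing rule [10]. Lemma 4 adapts the threshold-query maximum finding of Gao, Guibas, Kirkpatrick, Laaser and Saxe [7], which here takes the place of random ordering in Chan's technique [3]. Making feasibility tests cheaper as a search proceeds is also the theme of [6, 15]. The thinning step in Proposition 6 follows the pivot selection of Duan et al. [5], and Lemma 7 is in the spirit of Camerini [2]. The classification of arcs by the digits of their end depths goes back to Valiant [16]. Our labelling task is a structured case of set maxima, for which $O(n\log\log n)$ deterministic comparisons were recently announced [17]. Here we must bound both the running time and the number of rounds.

## The algorithms

A *network* $H$ is an acyclic digraph in which each node $u$ carries at most one *lower line* $a_u$ and at most one *upper line* $b_u$. A lower line is a strictly decreasing affine function of $z$, and an upper line is a strictly increasing one. The *size* $|H|$ is the number of nodes and arcs. The *height* is the largest number of nodes on a path. Every node counts as its own ancestor and descendant.

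We call $(a_i,b_j)$ a *pair* of $H$ if $i$ is an ancestor of $j$. Let $\rho(a,b)$ be the abscissa at which $a$ and $b$ cross, and set

$$
z(H)=\max\big(\{0\}\cup\{\rho(a,b)\mid (a,b)\text{ is a pair of }H\}\big).
$$

Let $A_u$ be the maximum of the lower lines at the ancestors of $u$, and $B_u$ the minimum of the upper lines at its descendants. Then $z(H)\le\zeta$ if and only if $\zeta\ge0$ and $A_u(\zeta)\le b_u(\zeta)$ at every node with an upper line. This *feasibility test* takes $O(|H|)$ time in topological order.

Contract each strong component of $G$ to a node without lines. For each customer $i$, add a node carrying the lower line $v_i-z/w_i$, with an arc into the component of $i$. Also add a node carrying the upper line $v_i+z/w_i$, with an arc from that component. The resulting network $H_0$ has at most $3n$ nodes and height at most $h+2$. By (2), $z(H_0)=z^*$. Put

$$
M=5|H_0|=O(n+m),\qquad r_0=\log^8M .
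$$

A *decomposition* consists of a number $z_0\ge0$ and a family $\mathcal F$ of nonempty networks, of total size at most $M$, such that

$$
z^*=\max\big(\{z_0\}\cup\{z(H)\mid H\in\mathcal F\}\big).\tag{5}
$$

It has *order* $r$ if every member has size at most $M/r$. If $r>M$, then $\mathcal F$ is empty and $z^*=z_0$. We will increase the order in three stages. Medians are found in linear time by [1] unless stated otherwise.

The first stage reaches order $r_0$. It rests on two lemmas.

**Lemma 1.** *Let $H$ have $k\ge2$ lower lines. In $O(|H|)$ time we can find a number $z'$ and two node-disjoint induced subnetworks $H^+,H^-$, from which some lower lines have been erased, such that each has at most $11k/12$ lower lines and*
$$z(H)=\max\{z',z(H^+),z(H^-)\}.$$
*The same holds for upper lines.*

**Proof.** Write $z=z(H)$, and let $\sigma<0$ be a median slope of the lower lines. Form $p=\lfloor k/2\rfloor$ disjoint couples, each consisting of a line of slope at most $\sigma$ and a line of slope at least $\sigma$. Perform one feasibility test at the median crossing abscissa of the nonparallel couples. For at least $p/2$ couples we now know which line is weakly higher at $z$.

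For each such couple, take a convex combination of its two lines that has slope $\sigma$. Let $\tau$ be a median of these parallel lines. A couple whose combination is at least $\tau$ supplies a known line with $a(z)\ge\tau(z)$. A couple whose combination is at most $\tau$ supplies one with $a(z)\le\tau(z)$. Call the two resulting sets of lines $P^+$ and $P^-$. Each has at least $p/4\ge k/12$ elements.

Discard the nodes that have no upper line at any descendant. For every other node $u$, the function $B_u-\tau$ is strictly increasing. Its root $\theta_u$ is the largest root of $b_j-\tau$ over the descendants $j$ of $u$. The set
$$I_u=\{\zeta\mid A_u(\zeta)\le\tau(\zeta)\}$$
is an intersection of constraints, one for each lower line at an ancestor, and is a possibly empty interval. All $\theta_u$ and $I_u$ are found by one backward and one forward scan.

Let $H^-$ be induced by the nodes with $\theta_u\in I_u$, with the lines of $P^+$ erased. Let $H^+$ be induced by the other nodes, with the lines of $P^-$ erased. Let $z'$ be the maximum of $0$ and those $\theta_i$ for which $a_i(\theta_i)=\tau(\theta_i)$. Each such $\theta_i$ is the crossing abscissa of a pair, so $z'$, $z(H^+)$ and $z(H^-)$ are all at most $z$.

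Suppose that $z>0$. Choose a pair with $\rho(a_i,b_j)=z$ and a path from $i$ to $j$, and put $x=a_i(z)$. Every node $u$ on the path satisfies
$$x\le A_u(z)\le B_u(z)\le b_j(z)=x .$$
Hence the strictly decreasing function $A_u-B_u$ vanishes at $z$. There are three cases.

(I) If $x=\tau(z)$, then $\theta_i=z$, and so $z'=z$.

(II) If $x>\tau(z)$, then $\theta_u<z$, and so $A_u(\theta_u)>B_u(\theta_u)=\tau(\theta_u)$. The whole path lies in $H^+$, and $a_i\notin P^-$. Thus $z(H^+)=z$.

(III) If $x<\tau(z)$, then $\theta_u>z$, and so $A_u(\theta_u)<\tau(\theta_u)$. The whole path lies in $H^-$, and $a_i\notin P^+$. Thus $z(H^-)=z$.

For upper lines, reverse the arcs and negate all lines. □

We use the following result of Overmars and van Leeuwen [13]. The lower envelope of at most $k$ lines can be maintained in a balanced search tree, in $O(\log^2k)$ time per insertion or deletion.

**Lemma 2.** *If $H$ has at most $k$ lines, where $k\ge2$, then $z(H)$ can be computed in $O(|H|+k\log^2k)$ time.*

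**Proof.** Start with $z=0$, and repeat the following as long as an upper line remains. If some source has no lower line, delete it. Otherwise, let $b$ be a remaining upper line that is lowest at $z$. Among the lower lines at the sources, let $a$ minimize $\rho(a,b)$. Replace $z$ by $\max\{z,\rho(a,b)\}$. If $b$ is still lowest at $z$, delete the source carrying $a$.

The node of $b$ has an ancestor that is a source, so $\rho(a,b)\le z(H)$. Thus $z\le z(H)$ throughout. When a line $a$ is deleted, $a(z)\le b'(z)$ for every upper line $b'$ that remained just before the deletion. Hence all pairs containing $a$ cross at or before $z$. A lower line that is never deleted belongs to no pair. The final $z$ is therefore $z(H)$.

Maintain the lower envelopes of the remaining upper lines and of the lower lines at the sources, storing identical lines once. Both $b$ and $a$ are then found by binary search.

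An iteration that deletes nothing raises $z$ from some $z_1$ to some $z_2$, and the first envelope has a breakpoint in $[z_1,z_2)$. These intervals are disjoint. A line that appears on this envelope stays there until it is deleted. A deletion creates at most one more breakpoint than the number of lines it exposes. So only $O(k)$ breakpoints ever occur, and there are $O(k)$ such iterations. □

**Proposition 3.** *A decomposition of order $r_0$, whose members are node-disjoint induced subnetworks of $H_0$ with some lines erased, can be found in $O(M\log\log M)$ time.*

**Proof.** Apply Lemma 1 recursively until every member has at most $k=\max\{1,M/\log^{10}M\}$ lines of each kind. Absorb the numbers $z'$ into $z_0$. There are $O(\log\log M)$ generations, each costing $O(M)$.

Fewer than $r_0$ members have size greater than $M/r_0$. Solve these by Lemma 2, absorb their values into $z_0$, and remove them. This costs $O(M+r_0k\log^2M)=O(M)$. □

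We now show how a decomposition speeds up parametric search. A *parametric procedure* is a deterministic algorithm that has access to an unknown real $z$ only through questions of the form "is $z\le\zeta$?".

**Lemma 4.** *Suppose that a decomposition of order $r$ is given, with $1\le r\le M$. Consider a parametric procedure that, for every real $z$, takes at most $W$ steps and asks $O(r)$ questions. Its output for $z=z^*$ can be computed in $O(W+M)$ time.*

**Proof.** Pack the members into $O(r)$ groups, each of size at most $2M/r$, and treat $z_0$ as one more group. Let $y_g$ be the value of group $g$. Then $z^*=\max_g y_g$, and we can test $y_g\le\zeta$ in $O(M/r)$ time.

Cut each run of the procedure into segments, ending a segment at a question or after $\lceil W/r\rceil$ steps. The possible runs form a tree of depth $O(r)$. The values of $z$ leading to a tree node $\nu$ form an interval $(\lambda_\nu,\mu_\nu]$. We do not branch on a question whose answer this interval already determines. Thus all intervals are nonempty, and the children of a node partition its interval. We order the children by increasing $z$.

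The tree is not built explicitly. We move down by executing a segment while logging the overwritten memory cells, and move up by restoring them. Either move costs $O(1+W/r)$.

We maintain a current tree node $\nu$ and a set of live groups. Each live group is *anchored* at a tree node. The following invariants hold.

(a) Some live group has value $z^*$, and $z^*>\lambda_\nu$.

(b) If $g$ is anchored at $\nu'$, then $y_g\le\mu_{\nu'}$.

(c) The nodes holding anchors form a contiguous part of the path from the root to $\nu$, ending at $\nu$.

Initially all groups are anchored at the root. We stop when $\nu$ is a leaf holding all the anchors. By (a) and (b), this is the leaf of $z^*$.

Otherwise, choose a live group $g$ whose anchor is closest to the root, and do the following.

1. While $y_g>\mu_\nu$, discard the groups anchored at $\nu$ and move to its parent. By (b), this stops at or before the anchor of $g$.
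2. If $\nu$ is not a leaf, move to its first child $\nu'$ with $y_g\le\mu_{\nu'}$.
3. Anchor $g$ at the current node.

Discarded groups have values smaller than $y_g$. A downward move either preserves $\lambda_\nu$ or replaces it by a number smaller than $y_g$. Hence (a) and (b) are preserved. So is (c), because $g$ leaves the top of the anchored path and joins its bottom.

By (c), every upward move discards a group. There are therefore $O(r)$ upward moves, and hence $O(r)$ downward moves. An iteration without a downward move anchors $g$ at a leaf, after which $g$ is never chosen again. There are $O(r)$ such iterations. Keeping the live groups in a double-ended queue ordered by anchor depth, the total time is $O(r(1+W/r+M/r))=O(W+M)$. □

Our procedures will only compare lower lines. Give every node a *key*, which is its lower line if it has one and a dummy otherwise. Order the lines by their values immediately to the left of $z$, put the dummies below all lines, and break the remaining ties by node number. For every $z$ this is a strict total order, and it is weakly consistent with the values of the lines at $z$.

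A comparison of two nonparallel lines is decided by whether $z\le\zeta$, where $\zeta$ is their crossing abscissa. A *round* is a batch of comparisons all of which are specified in advance. As in [11], a round of $F$ comparisons is resolved in $O(F)$ time with $O(\log 2F)$ questions, by repeatedly asking about the median unresolved crossing. Our rounds have $F=O(M)$, so each needs $O(\log M)$ questions. Independent computations are run side by side and share their rounds.

For selection among keys we use Cole's deterministic parallel algorithm [4], which selects from $k$ elements with $O(k)$ operations in $O(\log k\log^*k)$ parallel steps. In our terms, it takes $O(k)$ time and $O(\log^2k)$ rounds.

The *label* $L(u)$ is the largest key at an ancestor of $u$. Labels never decrease along an arc. If $L(u)$ is the key of $i$, then all nodes on any path from $i$ to $u$ have this label. To *record* a pair $(a,b)$ is to replace $z_0$ by $\max\{z_0,\rho(a,b)\}$. Pairs involving a dummy or a missing upper line are ignored.

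**Lemma 5.** *Let $H$ be the disjoint union of the members of a decomposition, with labels taken at $z=z^*$. Record some pairs of $H$, and replace the members by networks all of whose pairs are pairs of $H$. Suppose that every pair $(L(u),b_u)$ is either recorded or a pair of a new network. Then (5) still holds.*

**Proof.** No new value exceeds $z^*$. If the old $z_0$ is smaller than $z^*$, then $z^*=\rho(a_i,b_j)$ for some pair of $H$. The line $L(j)$ is at least as high as $a_i$ at $z^*$, so $\rho(L(j),b_j)\ge z^*$. This pair is recorded or retained. □

The second stage thins out the keys and distributes the survivors into buckets.

**Proposition 6.** *Let $T$ be an integer with $1\le T\le\log M$, and let $r\ge r_0$. From the decomposition of Proposition 3 we can obtain one of order $r$ in $O(MT+(n/T)\log r)$ time. Its members are again node-disjoint induced subnetworks of $H_0$ with some lines erased.*

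**Proof.** Assume that the family is nonempty, and let $H$ be the union of its members. Let $L_t(u)$ be the largest key at a node from which $u$ is reachable by at most $t$ arcs. Using tournaments, we obtain $L_{t+1}$ from $L_t$ in $O(M)$ time and $O(\log M)$ rounds. Compute $L_T$, and record all pairs $(L_T(u),b_u)$.

Let $K$ be the set of keys that equal $L_T(u)$ for at least $T$ nodes $u$. Then $|K|\le3n/T$. We claim that

$$
L(u)=L_T(u)\quad\text{or}\quad L(u)\in K.\tag{12a}
$$

Indeed, if $L(u)\ne L_T(u)$, then a shortest path to $u$ from the node with key $L(u)$ has more than $T$ arcs. Each of its first $T$ nodes $y$ has $L_T(y)=L(u)$.

Halve $K$ repeatedly by selection, obtaining an ordered sequence of buckets, each of size at most $\max\{1,|K|/(r\log M)\}$. This takes $O(|K|\log r)$ time and $O(\log^3M)$ rounds. The *class* of a node is the highest bucket containing the key of one of its ancestors. Classes are found by a forward scan, and nodes without a class are discarded.

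A class whose induced subnetwork has size at most $M/r$ becomes a new member. There are fewer than $r$ other classes. Sort their buckets by further halving, in $O(|K|)$ total time and $O(\log^3M)$ rounds. A scan within each of these classes then finds, for each node $u$, the largest key of $K$ at an ancestor of $u$. Record this key with $b_u$.

If $L(u)\in K$, then every path to $u$ from the node with that key lies in one class. Together with (12a), this verifies the hypothesis of Lemma 5. The procedure asks $O(\log^4M)=O(r_0)$ questions, so Lemma 4 gives the stated time. □

For the third stage we need to select a median label without computing all the labels.

**Lemma 7.** *Consider an acyclic digraph with $t\ge2$ nodes and with in- and out-degrees at most two. Each node has a key, and repetitions are allowed. In $O(t)$ time and $O(\log^3t)$ rounds we can find a median $\kappa$ of the multiset of labels, and decide for every node whether its label is below, equal to or above $\kappa$.*

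**Proof.** Break ties between keys by node number, and identify each key with its node. We maintain a set $K$ of consecutive keys, the set $X$ of nodes whose labels lie in $K$, and the rank of the desired label within $X$. Initially both sets contain all nodes.

Halve $K$ by selection into a lower part $K^-$ and an upper part $K^+$. Let $X^-$ and $X^+$ be the corresponding parts of $X$. The set $X^+$ consists of the nodes reachable within $X$ from $K^+\cap X$. It can be enumerated in $O(|K|+|X^+|)$ time.

A node of $X$ belongs to $X^-$ exactly when it is not in $K^+$ and all its predecessors in $X$ belong to $X^-$. A node of $X$ with no predecessor in $X$ is its own label, and so lies in $K$. Hence $X^-$ can be enumerated, starting from such nodes, in $O(|K|+|X^-|)$ time.

Run the two enumerations in alternate steps until one ends. Both cardinalities are then known. Finish enumerating the side that does not contain the desired rank, and discard it with its half of $K$. The iteration costs $O(|K|)$ plus a constant per discarded node.

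After $O(\log t)$ iterations a single key $\kappa$ remains, and the total time is $O(t)$. Finally, restore the original ties, compare all keys with $\kappa$ in one round, and propagate the three possible outcomes by a forward scan. □

We now describe the sweep. Its input is a network with $N$ nodes and in- and out-degrees at most two, together with integers $\beta\ge2$ and $J\ge1$ such that the height is at most $\beta^J$. Assume for now that $N\ge\beta^2$, and put $s=\lfloor N/\beta\rfloor$.

We maintain a sorted list of keys called *splitters*, initially empty. They divide the key order into *cells*: the singletons formed by the splitters, and the open intervals between and beyond them, called *gaps*. Each node is in one of three states.

- It is *solved*, and its label is known.
- It is *placed* in a gap known to contain its label.
- It is *waiting*.

The set $U$ of waiting nodes initially contains all nodes. A node leaves $U$ only when it is a source of $U$, so $U$ is always closed under successors. One cell $C$ is *current*, and we maintain the invariant that

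$$
\text{no waiting node has its label below } C.\tag{6}
$$

Let $e(u)$ be the maximum of the key of $u$ and the labels of its solved predecessors. If $u$ is placed in a gap $\Gamma$, its predecessors placed in lower gaps do not affect its label. By induction in topological order,

$$
L(u)=\max\{e(y)\mid y \text{ is an ancestor of } u \text{ in the subgraph of nodes placed in }\Gamma\}.\tag{7}
$$

A waiting node is *clear* if neither its key nor the label of any nonwaiting predecessor lies above $C$. To *inspect* a node is to decide whether it is clear. This needs at most three key comparisons, since for a placed predecessor we only compare the positions of two cells. By (6), a clear source of $U$ has its label in $C$.

Inspecting only sources could require as many rounds as the height. We therefore inspect some nodes early, according to the following rule. Let $d(u)<\beta^J$ be the number of arcs on a longest path of the input network ending at $u$. For $0\le p\le J$, a *$p$-block* is the set of nodes with a given value of $\lfloor d(u)/\beta^p\rfloor$. The *level* $\ell(u)$ of a waiting node is the least $p$ such that all its waiting ancestors lie in the $p$-block of $u$. Levels lie between $0$ and $J$, and they never rise. The nodes of level $0$ are exactly the sources of $U$.

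Let $c(y,u)$ be the least $p$ for which $y$ and $u$ share a $p$-block. Then

$$
\ell(u)=\max\big(\{0\}\cup\{\ell(y),\,c(y,u)\mid y \text{ is a waiting predecessor of } u\}\big).\tag{8}
$$

Whenever a node leaves $U$ or its stored level falls, we reevaluate (8) at its waiting successors. Each stored level falls at most $J$ times. Thus all levels are maintained in $O(NJ)$ total time, without key comparisons.

**Algorithm 1** (The sweep).

*Step 1.* While some gap $\Gamma$ holds more than $s$ nodes, apply Lemma 7 to the subgraph they induce, with keys $e(y)$. Make the median label $\kappa$ a splitter. Nodes with label $\kappa$ become solved, and the others are placed in the two new gaps. If $\Gamma$ was current, make the lower new gap current.

*Step 2.* If $U$ is empty, stop. If $U$ has fewer than $s$ sources, go to Step 3. Otherwise choose $s$ sources, and treat each chosen source $u$ as follows. Let $\Gamma$ be the highest gap holding a predecessor of $u$. If there is no such gap, or $e(u)$ is above $\Gamma$, solve $u$ with label $e(u)$. Otherwise place $u$ in $\Gamma$. Go to Step 1.

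*Step 3* (A pass).

(a) Let $I$ be the set of sources of $U$.

(b) Inspect all nodes of $I$ in one round.

(c) As long as some source of $U$ has been found clear during this pass, remove it from $U$. Place it in $C$ if $C$ is a gap, and solve it if $C$ is a singleton. If $C$ comes to hold more than $s$ placed nodes, abandon the pass at once and go to Step 1.

(d) Let $I$ be the set of waiting nodes whose level fell during (c). If $I$ is nonempty, return to (b). Otherwise the pass is *complete*. Make the next cell current, if there is one, and go to Step 1.

Step 1 is valid by (7), and Step 2 follows from the definition of a label. During a pass, all nodes leaving $U$ have labels in $C$, so whether a waiting node is clear does not change.

When a pass is complete, each source of $U$ has been inspected, either at the start or after its level fell to $0$. It is not clear, since otherwise it would have been removed. All sources, and hence all waiting nodes, therefore have labels above $C$. This preserves (6).

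An *iteration* of a pass is one execution of (b)–(d).

**Lemma 8.** *A pass has at most $J(\beta-1)+2$ iterations.*

**Proof.** Call a node *low* if it is waiting at the start of the pass and its label lies in $C$. Only low nodes leave $U$ during the pass. They are all clear, and by (6) their waiting ancestors are low.

Put $t_p=1+p(\beta-1)$. We show by induction on $p$ that a low node of initial level at most $p$ has left $U$ by the end of iteration $t_p$, provided that the pass lasts that long. For $p=0$ the node is a source, and is inspected in the first iteration.

Let $p\ge1$. Each $p$-block consists of $\beta$ consecutive $(p-1)$-blocks, which we number $0,\dots,\beta-1$. Let $u$ be a low node of initial level at most $p$ that lies in sub-block $g$. We show by a second induction, on $g$, that $u$ has left $U$ by the end of iteration $t_{p-1}+g$.

If $g=0$, the initial level of $u$ is at most $p-1$, and the first induction applies. Let $g\ge1$. All initially waiting ancestors of $u$ are low, lie in the same $p$-block, and have initial level at most $p$. By the end of iteration $t_{p-1}+g-1$, those in earlier sub-blocks have left $U$. So have those of initial level less than $p$.

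Any ancestor still waiting at that time, including $u$ itself, therefore had initial level $p$ and now has level less than $p$. Its level has fallen during the pass, so it is inspected no later than iteration $t_{p-1}+g$. All these ancestors are clear, and they all leave $U$ in part (c) of that iteration. This completes both inductions.

No low node remains after iteration $t_J$. Hence no level falls in iteration $t_J+1$, and the pass ends. □

**Proposition 9.** *Let a network have $N$ nodes, in- and out-degrees at most two, and height at most $\beta^J$, where $\beta\ge2$ and $J\ge1$ are integers. In $O(NJ)$ time and $O(\beta^2J+\beta\log^3N)$ rounds we can solve some nodes and partition the others into parts of at most $N/\beta$ nodes. Each node $y$ of a part receives the key $e(y)$ of one of its ancestors. With these keys, the labels within the subgraph induced by a part equal the original labels.*

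**Proof.** If $N<\beta^2$, solve all nodes in topological order, using $O(N)$ rounds. Otherwise run Algorithm 1, and take the nodes placed in each final gap as a part. The assertion about labels is (7).

Before Step 2 or Step 3, each gap holds at most $s$ nodes. Either step adds at most $s$ nodes to a gap. Hence a gap that is split holds between $s+1$ and $2s$ nodes, and each new gap holds at most $s$.

When a splitter $\kappa$ is created, at least $s/2$ nodes of its gap have labels at most $\kappa$, and at least $s/2$ have labels at least $\kappa$. Consequently, the closed interval between any two consecutive splitters contains the labels of at least $s/2$ nodes. A node is counted in at most two such intervals. The number of splitters is therefore at most $1+4N/s=O(\beta)$.

Each split costs $O(s+\beta)$ time, including the renumbering of cells, and $O(\log^3N)$ rounds. Since $\beta^2\le N$, all splits take $O(N)$ time.

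Step 2 removes a batch at most $N/s=O(\beta)$ times. Each batch takes $O(s)$ time and $O(1)$ rounds.

Every abandoned pass is followed by a split. Every complete pass leaves a cell which, by (6), receives no further nodes and is never split. Thus there are $O(\beta)$ passes, and by Lemma 8 they use $O(\beta^2J)$ rounds. The first iteration of each pass inspects fewer than $s$ nodes. Every other inspection is charged to a fall in level. The total time is $O(NJ)$. □

We can now assemble the three stages. Integer parameters may be rounded within constant factors.

**Algorithm 2.**

*Step 1.* Construct $H_0$, and find a decomposition of order $r_0$ by Proposition 3.

*Step 2.* Define $T$ and $r_1$ by

$$
T=\Big\lceil\big(n\log(2h)/M\big)^{1/3}\Big\rceil,\qquad
\log r_1=\max\{\log r_0,\ \log(2h)/T\}.
$$

Find a decomposition of order $5r_1$ by Proposition 6.

*Step 3.* In each member, replace the incoming arcs of every node of in-degree greater than two by a balanced binary in-tree. Treat large out-degrees in the same way. The new nodes carry no lines. Set $r=r_1$.

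*Step 4.* While $\mathcal F$ is nonempty, do the following.

(a) Set $\beta=\lceil3r^{1/4}\rceil$. Using Lemma 4, apply Proposition 9 to all members side by side, with the key order at $z^*$.

(b) Record $(L(u),b_u)$ for every solved node $u$.

(c) Replace the members by the subgraphs induced by their parts. Each node $y$ keeps its upper line and takes $e(y)$ as its lower line, unless $e(y)$ is a dummy, in which case it has none.

(d) Replace $r$ by $r^{5/4}$.

*Step 5.* Set $z^*=z_0$, and compute the centers from (3).

The preceding results give our main theorem.

**Theorem 10.** *For any directed graph $G$, any real positions and any positive real weights, Algorithm 2 solves (1) deterministically in the unit-cost real arithmetic model, in time*

$$
O\Big((n+m)\log\log n+(n+m)^{2/3}(n\log2h)^{1/3}\Big).
$$

*In particular, it takes $O((n+m)(\log n)^{1/3})$ time.*

**Proof.** Step 1 takes $O(M\log\log M)$ time. Since $T^3\ge n\log(2h)/M$, Step 2 takes

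$$
O\big(MT+n\log\log M+n\log(2h)/T^2\big)=O(MT+M\log\log M).
$$

Step 3 preserves all pairs and multiplies sizes by at most five. The total size was at most $|H_0|=M/5$, so the result is a decomposition of order $r_1$. Its members have degrees at most two and height $O(h\log M)$. Taking induced subgraphs preserves both bounds.

Consider an iteration of Step 4 that starts with order $r\ge r_0$. As $\mathcal F$ is nonempty, $r\le M$. In Proposition 9 we may take

$$
J=O\big(1+\log(2h\log M)/\log r\big)=O\big(1+\log(2h)/\log r\big).
$$

The procedure takes $O(MJ)$ time for every $z$. The number of its questions is

$$
O\big((\beta^2J+\beta\log^3M)\log M\big)=O(\sqrt r\,\log^4M)=O(r).
$$

By Lemma 4, the iteration takes $O(MJ)$ time.

Proposition 9 and Lemma 5 show that (5) is preserved. The new members are node-disjoint induced subgraphs of the old ones, so the total size does not increase. A part of a member with $N\le M/r$ nodes has size at most $3N/\beta\le M/r^{5/4}$. The new decomposition therefore has order $r^{5/4}$.

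Thus $\log r$ grows geometrically, and $\mathcal F$ is empty after $O(\log\log M)$ iterations. Their total time is

$$
O\Big(M\log\log M+\frac{M\log(2h)}{\log r_1}\sum_{i\ge0}(4/5)^i\Big)=O(M\log\log M+MT).
$$

At termination $z_0=z^*$ by (5), and Step 5 takes linear time. Finally,
$$MT\le M+M^{2/3}(n\log2h)^{1/3},$$
where $M=O(n+m)=O(n^2)$ and $h\le n$. Both stated bounds follow. □

## Generalizations and concluding comments

The first term of (4) dominates when $m\ge n\log n/(\log\log n)^3$, and also when $\log h=O((\log\log n)^3)$. In either case the running time is $O((n+m)\log\log n)$.

The result extends to the multi-valued model of [8], in which each center serves one or more weighted customers. In $H_0$, attach the two line-carrying nodes of each customer to the component of its center. For $z\ge0$, the lower bounds and upper bounds can be met simultaneously exactly when $a(z)\le b(z)$ for every pair, so the optimal value is again $z(H_0)$. Theorem 10 then holds with $n$ equal to the total number of customers.

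Our proof relies on a line passing unchanged along an arc. It therefore does not cover the constraints $x_i\le x_j+a_{ij}$ with arbitrary offsets, which are also considered in [8].

We have not matched the linear expected time of [9], and it remains open whether (1) can be solved in deterministic linear time. The exponent $1/3$ results from a balance. Spending $O(MT)$ time in Proposition 6 makes $\log r$ of order $T^2$ affordable, after which the sweeps cost $O(M\log\log M+M\log n/T^2)$. A version of Proposition 9 running in $O(N)$ time, with a number of rounds polynomial in $\beta$ and $\log N$, would give $O((n+m)\log\log n)$ time for all precedence graphs.
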